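# Sharp Tracking Time for the Implicit–Explicit Discretization of an Inertial System with Hessian-Driven Damping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barik and Pattanaik obtained an inertial forward–backward algorithm by formally discretizing, with time step $\sqrt s$, a second-order system with Hessian-driven damping coefficient $\beta$. We ask how long the iterates follow that system. We prove that their distance from the trajectory at time $t$ is at most $C\sqrt s\,e^{t/\tau}$. Here $\tau=\beta>0$ for composite convex problems with an arbitrary nonsmooth term, and $\tau=\beta+\sqrt{8/L}$ for $L$-smooth convex problems. No deterministic method with the same number of gradient and proximal evaluations improves the order or the exponent, even in dimension three. In the worst case, the algorithm therefore follows the system until time $(\tau/2+o(1))\log(1/s)$ and no longer. For Nesterov's method this time is asymptotic to $\sqrt{2/L}\,\log(1/s)$. Without Hessian-driven damping, uniform approximation over composite problems is impossible on every time interval.

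**Keywords.** *Hessian-driven damping, Accelerated forward–backward method, Differential inclusion, Discretization error, Oracle complexity*

**MSC codes.** *34A60, 37N40, 65K05, 65L70, 90C25*

## 1 Introduction

We study the problem

$$\min_{u\in\mathbb R^n}\Phi(u)=\phi(u)+\psi(u),\tag{1}$$

in which $\phi$ is convex with an $L$-Lipschitz gradient and $\psi$ is convex but possibly nonsmooth. Su, Boyd and Candès [21] related Nesterov's method to a second-order equation with vanishing damping. Hessian-driven damping (HDD) was introduced in [2] and combined with vanishing damping in [5, 7, 20]. This leads to the system

$$\ddot X+\frac\alpha t\dot X+\beta\nabla^2\Phi(X)\dot X+\Big(1+\frac\beta t\Big)\nabla\Phi(X)=0.\tag{2}$$

He and Fang [11] derived from (2) a forward–backward algorithm with a subgradient correction. Barik and Pattanaik [8] added an implicit–explicit weight $\theta$ and obtained the algorithm IAFBSC, which has an $\mathcal O(1/d^2)$ objective gap after $d$ iterations. Their time step is $\sqrt s$, and their coefficients tend to those of (2) when $s\to0$ with $t=d\sqrt s$ fixed. For $\beta=0$ the algorithm is of FISTA type [9], and it includes Nesterov's method when $\psi=0$.

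The derivation in [8] is formal. It differentiates $\psi$ and introduces the proximal operator at the end, and the rates are then proved directly for the iterates. This leaves a question about the discretization itself: *do the iterates follow (2), and for how long?*

For smooth problems, convergence of Nesterov's iterates to a differential equation on each fixed time interval is proved in [20, 21]. Finite-time comparisons between discretizations with HDD and dry friction appear in [1]. Long-time shadowing is studied in [18] under strong convexity or hyperbolicity. For general convex problems, a direct Gronwall argument has an exponent of order $\sqrt L+\beta L$. This exponent worsens as the damping increases, and the argument does not cover nonsmooth $\psi$.

In the nonsmooth case, systems with HDD are well posed when started at a time where their coefficients are regular [6, 7]. For $\beta=0$ one has to work with shock solutions [3]. For first-order convex gradient flows, the implicit Euler method has a first-order error uniformly in time [16, 19]. Inertial methods are less stable. Attia and Koren [4] showed that $d$ steps of Nesterov's method can amplify an initial perturbation by a factor $\exp(csLd)$, although this factor stays bounded on the time scales considered here.

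We know of no earlier error estimate for the nonsmooth algorithm. Nor do we know of a determination of the exponent, even for Nesterov's method.

**Main Contribution**

Let $\tau=\beta>0$ for composite problems, and let $\tau=\beta+\sqrt{8/L}$ with $\beta\ge0$ when $\psi=0$.

(a) We prove that (2), in integrated form, has a unique solution starting at the singular time $t=0$. For all $\alpha\ge3$, $\theta\ge0$ and small $s$, the iterates of IAFBSC satisfy
$$\|\zeta_d-X(d\sqrt s)\|\le C\sqrt s\,e^{d\sqrt s/\tau}.$$
No regularity of $\psi$ is needed, and $C$ does not depend on the dimension (Theorem 5).

(b) For every $\sigma<1/\tau$ and all large $T$, any deterministic method with $N$ gradient and proximal evaluations has worst-case error at least $c\min\{1,e^{\sigma T}/N\}$ on $[0,T]$. Thus IAFBSC is a minimax optimal integrator of (2), up to a factor $e^{o(T)}$ (Theorem 8).

(c) On the interval $[0,\lambda\log(1/s)]$, the worst-case error tends to zero if $\lambda<\tau/2$ and stays bounded away from zero if $\lambda>\tau/2$. The threshold increases with $\beta$ and does not depend on $\alpha$ or $\theta$ (Corollary 9).

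(d) For $\beta=0$, no finite number of evaluations gives arbitrarily accurate approximations uniformly over composite problems, however short the interval (Corollary 10).

Section 2 fixes the setting. Section 3 recalls the algorithm and estimates its consistency error. Section 4 constructs a Lyapunov function for the distance between two trajectories, and Section 5 deduces the upper bound. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm. The $\varepsilon$-subdifferential $\partial_\varepsilon\psi(x)$ consists of the vectors $\xi$ such that $\psi(w)\ge\psi(x)+\langle\xi,w-x\rangle-\varepsilon$ for all $w$.

**Assumption 1.**

*(a) $\phi:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth, that is, $\nabla\phi$ is $L$-Lipschitz.*

*(b) $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, proper and lower semicontinuous.*

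*(c) $S=\arg\min\Phi$ is nonempty, and the initial data $x_0$ and $\xi_1\in\partial\psi(x_0)$ satisfy $\operatorname{dist}(x_0,S)\le1$ and $\|\xi_1+\nabla\phi(x_0)\|\le1$.*

The bounds in (c) are a normalization, since the scaling $\Phi\mapsto R^{-2}\Phi(R\,\cdot)$ preserves $L$. They imply $\Phi(x_0)-\min\Phi\le1$.

Fix $\alpha\ge3$, $\theta\ge0$ and $L>0$. We treat two classes together, each in arbitrary dimension.

- The **composite class** consists of all problems satisfying Assumption 1. Here we take $\beta>0$ and set $\ell=0$.
- The **smooth class** consists of those with $\psi=0$. Here we take $\beta\ge0$ and set $\ell=\sqrt{8/L}$.

In both cases $\tau=\beta+\ell$. Until Section 6, $C$ denotes a constant depending only on $\alpha,\theta,\beta,L$.

**Lemma 1** ([15, Theorem 2.1.5]). *Let $\phi$ be convex and differentiable. It is $L$-smooth if and only if $\phi(u)\le\phi(w)+\langle\nabla\phi(w),u-w\rangle+\frac L2\|u-w\|^2$ for all $u,w$. In that case, for all $u,v,w$,*

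*(i) $\langle\nabla\phi(w),u-v\rangle\ge\phi(u)-\phi(v)-\frac L2\|u-w\|^2$;*

*(ii) $\langle\nabla\phi(u)-\nabla\phi(v),u-v\rangle\ge\frac1L\|\nabla\phi(u)-\nabla\phi(v)\|^2$;*

*(iii) $\|\nabla\phi(u)\|^2\le2L(\phi(u)-\inf\phi)$.*

To give (2) a meaning for nonsmooth $\psi$, write $\Xi$ for $\nabla\Phi(X)$, multiply by $t$ and integrate. The result is $\mathcal R=0$, where

$$\mathcal R(t)=t\big(\dot X(t)+\beta\Xi(t)\big)+(\alpha-1)\big(X(t)-x_0\big)+\int_0^t r\,\Xi(r)\,dr.\tag{3}$$

**Definition.** Let $\delta\ge0$. A *$\delta$-solution* is a locally Lipschitz curve $X:[0,\infty)\to\mathbb R^n$ with $X(0)=x_0$ that has the following property. There are a locally bounded measurable $\Xi$ and a function $\varepsilon\ge0$ with $\int_0^\infty\varepsilon\le\delta^2$ such that, almost everywhere,

$$\Xi(t)-\nabla\phi(X(t))\in\partial_{\varepsilon(t)}\psi(X(t)),\qquad\|\mathcal R(t)\|\le\delta(1+t)^2.$$

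A *solution* of (2) is a $0$-solution.

For a solution, put $V=\dot X+\beta\Xi$. Differentiating (3) gives $(t^\alpha V)'=t^{\alpha-1}((\alpha-1)\beta-t)\Xi$, and hence

$$\dot X(t)=-\beta\Xi(t)-t^{-\alpha}\int_0^t r^{\alpha-1}\big(r-(\alpha-1)\beta\big)\Xi(r)\,dr.\tag{4}$$

## 3 Discretization and consistency

Put $h=\sqrt s$, $\gamma=h(\beta+h)$ and $n_d=d+\alpha\theta$.

**Algorithm 1** (IAFBSC [8]). Start from $\zeta_0=\zeta_1=\nu_0=x_0$ and $\xi_1\in\partial\psi(x_0)$. For $d=1,2,\dots$, compute

$$\begin{aligned}
\nu_d&=\zeta_d+\frac{n_d-\alpha}{n_d}(\zeta_d-\zeta_{d-1})+\frac{(n_d-1)\beta h}{n_d}\big(\xi_d+\nabla\phi(\nu_{d-1})\big),\\
\zeta_{d+1}&=\operatorname{Prox}_{\gamma\psi}\big(\nu_d-\gamma\nabla\phi(\nu_d)\big),\\
\xi_{d+1}&=-\nabla\phi(\nu_d)-\gamma^{-1}(\zeta_{d+1}-\nu_d).
\end{aligned}$$

For $d\ge1$, define

$$u_d=\frac{\zeta_d-\zeta_{d-1}}h,\quad g_d=\xi_d+\nabla\phi(\nu_{d-1}),\quad v_d=u_d+\beta g_d,\quad q_d=v_d+(\alpha-1)u_d.$$

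Then $\xi_d\in\partial\psi(\zeta_d)$ and $\nu_d=\zeta_{d+1}+\gamma g_{d+1}$. Eliminating $\nu_d$ gives

$$v_{d+1}-v_d=-\frac{q_d}{n_d}-hg_{d+1}.\tag{5}$$

Multiplying by $n_dh$ and summing, we obtain a discrete version of (3):

$$n_{d-1}hv_d+(\alpha-1)(\zeta_{d-1}-x_0)+\sum_{j=2}^d n_{j-1}h^2g_j=\alpha\theta\beta hg_1.\tag{6}$$

The second estimate in the next lemma measures the energy dissipated by the HDD term. It takes the place of smoothness of $\psi$ in the error analysis.

**Lemma 2.** *There is $s_0\in(0,1]$, depending only on $\alpha,\theta,\beta,L$, such that in either class and for $s\le s_0$,*

$$\sup_d\big(\|u_d\|+\|g_d\|\big)\le C,\qquad\beta\sum_{d\ge1}\langle\xi_{d+1}-\xi_d,\zeta_{d+1}-\zeta_d\rangle\le Ch.$$

*Proof.* Lemma 1(i) and the convexity of $\psi$ give

$$h\langle g_{d+1},u_{d+1}\rangle\ge\Phi(\zeta_{d+1})-\Phi(\zeta_d)-\frac{L\gamma^2}2\|g_{d+1}\|^2.\tag{7}$$

Suppose first that $\beta=0$, so that $\psi=0$. For $s\le1/L$, (5) and (7) yield

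$$\Phi(\zeta_{d+1})+\tfrac12\|u_{d+1}\|^2\le\Phi(\zeta_d)+\tfrac12(1-\alpha/n_d)^2\|u_d\|^2.$$

The squared factor is at most $\alpha^2$, and it is at most $1$ for $d\ge\alpha$. Hence $u_d$ and $\Phi(\zeta_d)-\min\Phi$ are bounded by $C$. So is $g_{d+1}$, by Lemma 1(iii) and $\|\nu_d-\zeta_d\|\le Ch$.

Now let $\beta>0$. Write $\Delta v=v_{d+1}-v_d$, and likewise for the other sequences. Set

$$E_d=\tfrac12\|v_d\|^2+\tfrac{\alpha-1}2\|u_d\|^2+\alpha\big(\Phi(\zeta_d)-\min\Phi\big),\qquad D_d=\|\Delta v\|^2+(\alpha-1)\|\Delta u\|^2.$$

Take the inner product of (5) with $q_{d+1}$. On the left use $\Delta v=\Delta u+\beta\Delta g$. On the right use $q_{d+1}=\alpha u_{d+1}+\beta g_{d+1}$ and (7). Since $\alpha L\gamma^2/2\le\beta h$ for small $h$, we get

$$E_{d+1}-E_d+\tfrac12D_d+(\alpha-1)\beta\langle\Delta g,u_{d+1}\rangle\le-\frac1{n_d}\langle q_d,q_{d+1}\rangle.\tag{8}$$

By Cauchy–Schwarz, $\|\Delta q\|^2\le\alpha D_d$ and $\|q_d\|^2\le2\alpha E_d$. Also,

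$$-\langle q_d,q_{d+1}\rangle\le\min\big\{\tfrac14\|\Delta q\|^2,\ \|q_d\|\|\Delta q\|\big\}.$$

The right side of (8) is therefore at most $\frac14D_d+2\alpha^2E_d\mathbf 1_{d<\alpha}$.

Next write $\Delta g=\Delta\xi+p$, where $p=\nabla\phi(\nu_d)-\nabla\phi(\nu_{d-1})$. For $d\ge2$ we have $hu_{d+1}=\nu_d-\nu_{d-1}-\gamma\Delta g$. Lemma 1(ii) and $\beta\Delta g=\Delta v-\Delta u$ then give

$$\langle p,u_{d+1}\rangle\ge\frac1h\Big(\frac{\|p\|^2}L-\gamma\|p\|\|\Delta g\|\Big)\ge-\frac{L\gamma^2}{4h}\|\Delta g\|^2\ge-ChD_d.$$

For $d=1$, the same computation with $g_2$ in place of $\Delta g$ gives the lower bound $-Ch(D_1+1)$. For small $h$, (8) thus becomes

$$E_{d+1}+(\alpha-1)\beta\langle\Delta\xi,u_{d+1}\rangle\le(1+2\alpha^2\mathbf 1_{d<\alpha})E_d+\mathbf 1_{d=1}.$$

The inner product is nonnegative by monotonicity, and $E_1\le\beta^2/2+\alpha$. Hence $E_d\le C$, which bounds $u_d$ and $g_d=(v_d-u_d)/\beta$. Summing over $d$ gives the second estimate. □

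Let $X_s$ be the piecewise linear curve with $X_s(dh)=\zeta_d$. The way its subgradient defect is controlled below follows the analysis of gradient flows in [16, 19].

**Lemma 3.** *For $s\le s_0$, the curve $X_s$ is a $Ch$-solution, and $\dot X_s$ and the associated $\Xi_s$ are bounded by $C$.*

*Proof.* On $I_d=((d-1)h,dh)$, set $\Xi_s=\xi_d+\nabla\phi(X_s)$. On this interval $\xi_d\in\partial_\varepsilon\psi(X_s)$, with

$$\varepsilon=\psi(X_s)-\psi(\zeta_d)-\langle\xi_d,X_s-\zeta_d\rangle.$$

This vanishes for $d=1$. For $d\ge2$, convexity gives

$$\varepsilon\le\psi(\zeta_{d-1})-\psi(\zeta_d)-\langle\xi_d,\zeta_{d-1}-\zeta_d\rangle\le\langle\xi_d-\xi_{d-1},\zeta_d-\zeta_{d-1}\rangle.$$

Lemma 2 yields $\int_0^\infty\varepsilon\le Ch^2$ in the composite class, while $\varepsilon=0$ in the smooth class.

For $t\in I_d$ we have $\dot X_s=u_d$ and, again by Lemma 2,

$$\|\Xi_s(t)-g_d\|+\|X_s(t)-\zeta_{d-1}\|+|t-n_{d-1}h|\le Ch.$$

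We now compare (3) with (6). The first two terms differ by at most $Ch(1+t)$, and the right side of (6) has norm at most $Ch$. For $2\le j\le d$,

$$\Big\|\int_{I_j}r\,\Xi_s(r)\,dr-n_{j-1}h^2g_j\Big\|\le Ch^2(1+t).$$

The interval $I_1$ and the part of $I_d$ beyond $t$ contribute at most $Ch(1+t)$. Since $dh\le1+t$, we conclude that $\|\mathcal R(t)\|\le Ch(1+t)^2$. □

## 4 A Lyapunov function for pairs of trajectories

As in [14], we combine a quadratic form with the monotonicity or cocoercivity inequality. The form (10) below gives the best possible exponent, as Section 6 will show.

**Lemma 4.** *In either class, any two $\delta$-solutions of the same problem satisfy*

$$\|X(t)-\tilde X(t)\|\le C\delta e^{t/\tau}\qquad(t\ge0).$$

*Proof.* Put $x=X-\tilde X$, $g=\Xi-\tilde\Xi$ and $z(t)=-\int_0^t r\,g(r)\,dr$. Then, almost everywhere,

$$t(\dot x+\beta g)+(\alpha-1)x=z+\varrho,\qquad\langle g,x\rangle-\frac{\ell^2}8\|g\|^2\ge-\varepsilon,\tag{9}$$

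where $\|\varrho\|\le2\delta(1+t)^2$ and $\int_0^\infty\varepsilon\le2\delta^2$. In the smooth class, the inequality is Lemma 1(ii) and $\varepsilon=0$. In the composite class, it follows by adding the two $\varepsilon$-subgradient inequalities and using the monotonicity of $\nabla\phi$.

*Step 1: small times.* Let $t\le1$ and $m(t)=\max_{r\le t}\|z(r)\|$. Taking the inner product of (9) with $x$ gives

$$(t\|x\|^2)'\le\|z+\varrho\|^2+2\beta t\varepsilon.$$

Hence $\|x(t)\|\le m(t)+C\delta$. In the smooth class, $\|z(t)\|\le L\int_0^t\|x\|$. In the composite class, integrating (9) gives

$$\beta z(t)=tx(t)+\int_0^t\big((\alpha-2)x-z-\varrho\big)\,dr.$$

In both cases $m(t)\le Ct(m(t)+\delta)$. So there is $t_0>0$, depending only on the fixed parameters, such that $\|x\|+\|z\|\le C\delta$ on $[0,t_0]$.

*Step 2: times $t\ge t_0$.* Define

$$W=z/t,\qquad w=2x-\beta W,\qquad Q=\|w\|^2+\tau^2\|W\|^2.\tag{10}$$

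By (9),

$$\dot W=-g-\frac Wt,\qquad\dot w=2W-\beta g-\frac{w+2(\alpha-2)x-2\varrho}t.$$

Put $y=w-\tau W$ and $y_0=\frac{\ell\tau}2g$. Since $\tau=\beta+\ell$, we have

$$2\langle w,W\rangle=\frac{Q-\|y\|^2}\tau,\qquad\beta w+\tau^2W=2\tau x-\ell y.$$

Differentiating $Q$ and completing the square, we obtain

$$\begin{aligned}
\tfrac12\dot Q={}&\frac Q\tau-\frac1\tau\|y-y_0\|^2-2\tau\Big(\langle g,x\rangle-\frac{\ell^2}8\|g\|^2\Big)\\
&-\frac1t\big(Q+(\alpha-2)\langle w,2x\rangle\big)+\frac2t\langle w,\varrho\rangle.
\end{aligned}\tag{11}$$

To bound $\langle w,2x\rangle$ from below, consider the concave function $F(v)=\langle v,2x\rangle-\frac\ell{2\tau}\|v\|^2$. Direct substitution gives

$$F(y)=\Big(1-\frac\ell{2\tau}\Big)\big(\|w\|^2-\tau^2\|W\|^2\big),\qquad F(y_0)=\ell\tau\Big(\langle g,x\rangle-\frac{\ell^2}8\|g\|^2\Big).$$

Here $F(y_0)\ge0$ in both classes, and $1-\ell/(2\tau)\ge1/2$. By concavity,

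$$F(y)\ge-\|\nabla F(y)\|\|y-y_0\|\ge-C\sqrt Q\,\|y-y_0\|.$$

Since $\beta\le\tau$, it follows that

$$\langle w,2x\rangle=\|w\|^2+\beta\langle w,W\rangle\ge\tfrac12\big(\|w\|^2-\tau^2\|W\|^2\big)\ge-C\sqrt Q\,\|y-y_0\|.$$

Inserting this in (11) and applying Young's inequality gives

$$\tfrac12\dot Q\le\Big(\frac1\tau+\frac C{t^2}\Big)Q+\|\varrho\|^2+2\tau\varepsilon.$$

The functions $t^{-2}$ and $(1+t)^4e^{-2t/\tau}$ are integrable on $[t_0,\infty)$, and $Q(t_0)\le C\delta^2$. Gronwall's lemma yields $Q(t)\le C\delta^2e^{2t/\tau}$. Finally, $\|x\|\le\sqrt Q$. □

## 5 Convergence of the iterates to the trajectory

**Theorem 5.** *In either class, (2) has a unique solution $X$, and $X$ is $C$-Lipschitz. For $0<s\le s_0$ and $t\ge0$,*

$$\|X_s(t)-X(t)\|\le C\min\big\{t,\ \sqrt s\,e^{t/\tau}\big\}.$$

*Proof.* By Lemmas 3 and 4, the family $X_s$ is uniformly Cauchy on bounded intervals as $s\to0$. Its limit $X$ is $C$-Lipschitz. Along a sequence $s\to0$, we have $\dot X_s\to\dot X$ and $\Xi_s\to\Xi$ weakly-$*$ in $L^\infty$, for some $\Xi$. Passing to the limit in (3) gives $\mathcal R=0$.

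For a bounded interval $I$ and $w\in\operatorname{dom}\psi$, Lemma 3 gives

$$\int_I\big(\psi(X_s)+\langle\Xi_s-\nabla\phi(X_s),w-X_s\rangle\big)\,dt\le|I|\psi(w)+Cs.$$

The function $\psi$ is lower semicontinuous and bounded below on bounded sets. By Fatou's lemma, the same inequality holds for $(X,\Xi)$ without the last term. At the common Lebesgue points of $\psi(X)$ and $\Xi$, it implies $\Xi-\nabla\phi(X)\in\partial\psi(X)$. Thus $X$ is a solution.

Lemma 4 gives uniqueness with $\delta=0$, and the exponential bound with $\delta=Ch$. The bound $Ct$ holds because both curves are $C$-Lipschitz and start at $x_0$. □

## 6 Optimality of the estimate

The hard problem is a convex function on $\mathbb R\times\mathbb R^2$. The trajectory moves along the first axis, and this motion rotates the Hessian in the other two variables. The rotation amplifies any small departure from the axis.

The instability caused by a rotating anisotropic stiffness is classical in mechanics [13]. Related mechanisms in optimization are nonconservative forces [17] and Hessians that vary along the trajectory [4]. Hiding bumps between evaluation points is a standard device in the complexity theory of differential equations [12].

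### 6.1 A rotating linear system

Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let $R_\omega=e^{\omega J}$. Given a diagonal matrix $D$ and a number $\Omega>0$, set

$$M(b)=\begin{pmatrix}-bD-\Omega J&I\\-D&-\Omega J\end{pmatrix}.$$

**Lemma 6.** *Let $L>0$, $\beta\ge0$ and $0<\sigma_1<(\beta+\sqrt{8/L})^{-1}$. There exist a diagonal matrix $D$ with $0\prec D\prec LI$, a number $\Omega>0$, a unit vector $k_0\in\mathbb R^2$ and constants $\eta,c\in(0,1)$ with the following property. Let $1\le r_1\le r_2$, and let $Y$ solve*

$$Y'=\big(M(b(r))+E(r)\big)Y+\chi(r)\big(\beta k(r),k(r)\big),\qquad Y(0)=0,\tag{12}$$

*on $[0,r_2]$. Assume that the coefficients are continuous and that*

- *$b$ is $C^1$ with values in $[0,\beta]$, and $b=\beta$ on $[0,r_1]$;*
- *$|b'|\le\eta$ and $\|E\|\le\eta$;*
- *$\chi\ge0$ vanishes outside $[0,\eta]$, and $\|k-k_0\|\le\Omega\eta$ on $[0,\eta]$.*

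*Then*

$$\|Y(r_2)\|\ge c\max_{[0,r_2]}\|Y\|\qquad\text{and}\qquad\|Y(r_2)\|\ge c\,e^{\sigma_1r_1}\int\chi.$$

*Proof. Step 1: the spectrum.* Put $p_*=(\beta+\sqrt{8/L})^{-1}$ and $\Omega^2=p_*(\sqrt{2L}-p_*)\in(0,L/2]$. First take $D=\operatorname{diag}(L,0)$. With $Z=pI+\Omega J$, the characteristic polynomial of $M(b)$ is

$$\det\big(Z^2+(I+bZ)D\big)=(p^2+\Omega^2)^2+L\big(p^2-\Omega^2+bp(p^2+\Omega^2)\big).$$

Its constant coefficient is negative and its other coefficients are nonnegative. It therefore has exactly one positive root $p(b)$, and this root is simple. Substituting $p_*^2+\Omega^2=\sqrt{2L}\,p_*$ shows that $p(\beta)=p_*$.

Division by $p-p(b)$ leaves the cubic $p^3+A_2p^2+A_1p+A_0$, where

$$A_2=Lb+p(b),\qquad A_1=2\Omega^2+L+p(b)A_2,\qquad A_0=Lb\Omega^2+p(b)A_1.$$

These coefficients are positive, and $A_2A_1-A_0=Lb(A_1-\Omega^2)\ge0$. By the Hurwitz criterion, the other three eigenvalues have nonpositive real parts.

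Now perturb $D$ slightly so that $0\prec D\prec LI$. By continuity and compactness, there is $p_0>0$ such that, for all $b\in[0,\beta]$, the matrix $M(b)$ has a simple real eigenvalue $p(b)>4p_0$, while its other eigenvalues have real part less than $p_0$. We also keep $p(\beta)>\sigma_1$.

Let $P(b)$ be the spectral projection for $p(b)$, and let $l(b)=(l_1,l_2)$ be a unit left eigenvector. Both can be taken smooth in $b$. At $b=\beta$, the eigenvector equation includes

$$l_1^T\big(p(\beta)I+\Omega J\big)=-(\beta l_1+l_2)^TD.$$

If $\beta l_1+l_2$ were zero, this would force $l=0$. We may therefore take $k_0$ to be the unit vector in the direction of $\beta l_1+l_2$.

*Step 2: an invariant cone.* We use the usual argument for slowly varying systems; see [10]. The spectrum of $M^\circ=M-pP$ lies in $\operatorname{Re}<p_0$. Hence

$$G(b)=\int_0^\infty e^{-2p_0r}(e^{rM^\circ})^Te^{rM^\circ}\,dr$$

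is positive definite and smooth in $b$, and it satisfies $\langle GM^\circ Y,Y\rangle\le p_0\langle GY,Y\rangle$.

Set $m=\langle l(b),Y\rangle$ and $U=\langle G(b)Y,Y\rangle^{1/2}$. For $r\ge\eta$, (12) gives

$$m'\ge p(b)m-C_1\eta U,\qquad U'\le(p_0+C_1\eta)U+C_1|m|,$$

with $C_1$ independent of $\eta$. We may assume $\int\chi>0$. Variation of constants gives $\|Y\|\le C\int\chi$ on $[0,\eta]$ and

$$Y(\eta)=\big((\beta k_0,k_0)+\mathcal O(\eta)\big)\int\chi.$$

For small $\eta$, we thus have $m(\eta)\ge c\int\chi$ and $U(\eta)\le C_2m(\eta)$, where $C_2\ge C_1/p_0$ is independent of $\eta$.

Whenever $U=C_2m$, we have

$$U'/U\le2p_0+C_1\eta<4p_0-C_1C_2\eta\le m'/m,$$

provided $\eta$ is small. So the inequality $U\le C_2m$ persists on $[\eta,r_2]$. On this interval $\|Y\|$ is comparable to $m$, and $m'\ge(p(b)-C_1C_2\eta)m$. After decreasing $\eta$ once more, $m$ is increasing on $[\eta,r_2]$ and satisfies $m'\ge\sigma_1m$ on $[\eta,r_1]$. Both estimates follow. □

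### 6.2 Two indistinguishable problems

**Lemma 7.** *Let $L>0$, $\beta\ge0$, $0<\sigma<(\beta+\sqrt{8/L})^{-1}$ and $x_0=(-1,0,0)$. There are $c>0$ and $T_0\ge1$ with the following property. For each $T\ge T_0$, there is a convex $L$-smooth function $f$ on $\mathbb R^3$ with $\nabla f(0)=0$ and $\|\nabla f(x_0)\|\le T^{-2}$. Moreover, for every $N\ge1$ and every set $\mathcal N$ of at most $N$ points, there is a convex $L$-smooth function $\tilde f$ such that*

*(i) $\tilde f=f$ in a neighborhood of $\mathcal N\cup\{0,x_0\}$;*

*(ii) the solutions of (2) for $f$ and $\tilde f$ satisfy*

$$\max_{[0,T]}\|X-\tilde X\|\ge c\min\{1,e^{\sigma T}/N\}.$$

*Proof.* Choose $\sigma_1<(\beta+\sqrt{8/L})^{-1}$ and $\delta\in(0,1/8)$ such that $\sigma_1(1-4\delta)>\sigma$. Take $D,\Omega,k_0,\eta$ from Lemma 6. We then choose, in this order, a small $\epsilon>0$, a small $\kappa_0>0$ and a large $T_0$. Constants in $\mathcal O(\epsilon)$ depend only on $\alpha,\beta,\Omega$. Other constants may depend on all the fixed parameters, but never on $T$, $N$ or $\mathcal N$. Put

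$$\mu=\epsilon/T^2,\qquad\kappa=\kappa_0/T^2,$$

and write points of $\mathbb R^3$ as $(a,y)\in\mathbb R\times\mathbb R^2$.

*Step 1: the function $f$.* Fix a smooth function $\mathfrak c:\mathbb R\to[0,3]$ with bounded derivatives that equals $\sqrt{2(\alpha+1)(a+1)/\epsilon}$ whenever this number lies in $[\delta/2,2]$. The quantity $T\mathfrak c(a)$ will serve as a clock.

Let $\rho(u)$ be a smooth function with $0\le\rho'\le\epsilon$ and $|\rho''|\le1$, such that

$$\rho(u)=1\ \text{ for }u\le(1-2\delta)T,\qquad\rho'(u)=\epsilon\ \text{ for }u\ge(1-2\delta)T+1.$$

The growth of $\rho$ widens the potential near the final time, which allows the separation to reach a size independent of $T$. Define

$$\omega(u)=\int_{\delta T}^u\frac\Omega\rho,\qquad\hat K(u)=\rho(u)^2R_{\omega(u)}D^{-1}R_{-\omega(u)},\qquad K(a)=\hat K(T\mathfrak c(a)).$$

Since $\rho''$ is supported where $\rho\le2$, we have $\|\hat K'\|\le C\rho$ and $\|\hat K''\|\le C$. With $\rho=\rho(T\mathfrak c(a))\in[1,T]$, this gives

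$$K\succeq\frac{\rho^2}{\|D\|}I,\qquad\|K'\|\le C\rho T,\qquad\|K''\|\le CT^2.\tag{13}$$

Choose $\kappa_0$ so that $\kappa^2\|K'\|\le\epsilon\mu$ and $\kappa^2\|K''\|\le\mu$. Set

$$f(a,y)=\max_{\|v\|\le\kappa}\mathcal L(a,y,v),\qquad\mathcal L(a,y,v)=\frac\mu2a^2+\langle v,y\rangle-\frac12\langle K(a)v,v\rangle.$$

For $\|v\|\le\kappa$ we have $\partial_a^2\mathcal L\in[\mu/2,3\mu/2]$. Hence $f$ is a maximum of convex functions and is convex. The maximizer $v$ is unique, so $f$ is differentiable and

$$\nabla f=\big(\mu a-\tfrac12\langle K'v,v\rangle,\ v\big),\qquad v=K^{-1}y\ \text{ if }\|K^{-1}y\|\le\kappa.\tag{14}$$

In particular, $\nabla f(0)=0$ and $\|\nabla f(x_0)\|=\mu$.

To check smoothness, expand $\mathcal L$ in $(a,y)$ and use its strong concavity in $v$. For every $\|v'\|\le\kappa$, (13) gives

$$\begin{aligned}
\mathcal L(a+a',y+y',v')\le{}&f(a,y)+\langle\nabla f(a,y),(a',y')\rangle+\mu a'^2\\
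&+\rho\|v'-v\|\Big(\|y'\|+\frac CT|a'|\Big)-\frac{\rho^2}{2\|D\|}\|v'-v\|^2.
\end{aligned}$$

The second line is at most $\frac{\|D\|}2(\|y'\|+C|a'|/T)^2$. By Lemma 1, $f$ is $\frac12(L+\|D\|)$-smooth for large $T$.

*Step 2: the perturbation.* Let $I$ be the interval of points $-1+\frac{\mu u^2}{2(\alpha+1)}$ with $\delta T\le u\le\delta T+\eta/2$. Its length is of order $1/T$. Divide it into $2N\lceil T\rceil^3$ equal cells, whose length $\Delta$ is of order $1/(NT^4)$. At least half of the open cells contain no first coordinate of a point of $\mathcal N$. Let $a_j$ be the left endpoints of these cells.

Fix a smooth function $B_1\ge0$ with compact support in $(0,1)$ and integral $1$. Fix also a smooth function $B_2$ on $\mathbb R^2$, supported in $\|y\|\le2$, with $B_2(y)=\langle k_0,y\rangle$ for $\|y\|\le1$. For $0\le\varsigma\le T^{-3}$, put

$$\tilde f(a,y)=f(a,y)-\varsigma\Delta^2\sum_jB_1\Big(\frac{a-a_j}\Delta\Big)B_2\Big(\frac y\Delta\Big).$$

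Property (i) holds by construction. The perturbation has gradient $\mathcal O(\varsigma\Delta)$ and Hessian $\mathcal O(T^{-3})$. Near its support, $\rho=1$ and $f=\frac\mu2a^2+\frac12\langle K^{-1}y,y\rangle$. In that region,

$$\nabla^2\tilde f=\operatorname{diag}(\mu,K^{-1})+\mathcal O(T^{-3})\succ0.$$

Thus, for large $T$, the function $\tilde f$ is locally convex everywhere, hence convex, and it is $L$-smooth.

*Step 3: motion along the axis.* Write $\tilde X(t)=(a(t),y(t))$. As long as $|a+1|\le\epsilon$, (14) gives $|\partial_a\tilde f+\mu|\le2\epsilon\mu$. Then (4) yields

$$\Big|\dot a-\frac{\mu t}{\alpha+1}\Big|\le2\epsilon\frac{\mu t}{\alpha+1}+4\beta\mu.\tag{15}$$

Integrating shows that $|a+1|<\epsilon$ for large $T$. So (15) holds on all of $[0,T]$.

It follows that $a(t)$ lies to the left of $I$ for $t\le3\delta T/4$. For $3\delta T/4\le t\le T$, the clock $u(t)=T\mathfrak c(a(t))$ satisfies

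$$u=t(1+\mathcal O(\epsilon)),\qquad\dot u=\frac{(\alpha+1)\dot a}{\mu u}=1+\mathcal O(\epsilon).\tag{16}$$

Let $t_1$ be the time in this range at which $u=\delta T$. The trajectory crosses $I$ once, starting at time $t_1$, and the crossing takes time at most $\eta$.

Before $t_1$ we have $\|\partial_y\tilde f\|\le L\|y\|$, so (4) and Gronwall's lemma give $y=0$. The same argument shows that the solution $X$ for $f$ stays on the axis at all times. It therefore suffices to bound $\max\|y\|$ from below.

*Step 4: motion across the axis.* With $W(t)=-t^{-1}\int_0^t r\,\partial_y\tilde f(\tilde X(r))\,dr$, (3) gives

$$\dot y=W-\beta\partial_y\tilde f-\frac{\alpha-1}ty,\qquad\dot W=-\partial_y\tilde f-\frac Wt,\qquad y(t_1)=W(t_1)=0.$$

During the crossing of $I$ we have $\|\partial_y\tilde f\|\le L\|y\|+C\varsigma\Delta$, and hence $\|y\|\le C\varsigma\Delta\le\Delta$. Consequently, along the trajectory,

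$$\partial_y\tilde f=v-\chi k_0,\qquad\chi=\varsigma\Delta\sum_jB_1\Big(\frac{a-a_j}\Delta\Big)\ge0.$$

Since $0<\dot a\le C/T$ during the crossing, we have $\int\chi\,dt\ge c\varsigma\Delta$.

Evaluate $\rho$ and $\omega$ at $u(t)$, and introduce

$$r=\int_{t_1}^t\frac{dt'}\rho,\qquad Y=(Y_1,Y_2)=\big(\rho^{-2}R_{-\omega}y,\ \rho^{-1}R_{-\omega}W\big).$$

Let $r_2$ correspond to $t=T$. Suppose for the moment that $\|Y\|\le\kappa/L$ on $[0,r_2]$. Then $v=R_\omega DY_1$ by (14). As $\rho=1$ on the support of $\chi$, we obtain

$$\begin{aligned}
\frac{dY_1}{dr}&=Y_2-\frac\beta\rho DY_1-\Omega\dot uJY_1-\Big(2\rho'\dot u+\frac{(\alpha-1)\rho}t\Big)Y_1+\beta\chi R_{-\omega}k_0,\\
\frac{dY_2}{dr}&=-DY_1-\Omega\dot uJY_2-\Big(\rho'\dot u+\frac\rho t\Big)Y_2+\chi R_{-\omega}k_0.
\end{aligned}\tag{17}$$

This is (12) with $b=\beta/\rho$ and $k=R_{-\omega}k_0$. We have $\rho'\le\epsilon$, and $\rho/t=\mathcal O(\epsilon)$ for large $T$. Together with (16), this shows that $\|E\|$ and $|db/dr|$ are $\mathcal O(\epsilon)$. For small $\epsilon$, Lemma 6 therefore applies with $r_1=(1-4\delta)T$.

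*Step 5: choice of the amplitude.* Up to time $t_1$ the trajectory does not depend on $\varsigma$. After $t_1$ it solves a Lipschitz first-order system. Hence $\max\|Y\|$ is continuous in $\varsigma$, and it vanishes at $\varsigma=0$.

If $\max\|Y\|\le\kappa/L$ for $\varsigma=T^{-3}$, we use this value of $\varsigma$. Lemma 6 then gives

$$\|Y(r_2)\|\ge c\,e^{\sigma_1(1-4\delta)T}/(NT^7).$$

Otherwise, we choose $\varsigma$ with $\max\|Y\|=\kappa/L$, and Lemma 6 gives $\|Y(r_2)\|\ge c/T^2$. In both cases,

$$T^2\|Y(r_2)\|\ge c\min\{1,e^{\sigma T}/N\}.\tag{18}$$

It remains to pass from $Y$ to $y$. On $[r_2-r_0,r_2]$, with $r_0\le1$, we have $\chi=0$ and $\|Y-Y(r_2)\|\le Cr_0\|Y(r_2)\|$. Integrating the first equation of (17) over this interval gives

$$r_0\|Y_2(r_2)\|\le C\max_{[r_2-r_0,r_2]}\|Y_1\|+Cr_0^2\|Y(r_2)\|.$$

For a small fixed $r_0$, it follows that $\|Y_1\|\ge c\|Y(r_2)\|$ somewhere on the interval. Also $\rho\ge cT$ there, because $u(T)\ge(1-\delta)T$ and $|d\log\rho/dr|=\rho'\dot u\le1$. Since $\|y\|=\rho^2\|Y_1\|$, (18) proves (ii). □

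### 6.3 The lower bound and the tracking time

A *method with $N$ evaluations* is a deterministic procedure that knows the parameters and the initial data, makes at most $N$ adaptive queries, and returns a curve on $[0,T]$. Each query returns either $(\phi(x),\nabla\phi(x))$, or $\operatorname{Prox}_{\lambda\psi}(x)$ together with the value of $\psi$ there. The method chooses $x$ and $\lambda>0$ freely. Its *error* is the uniform distance on $[0,T]$ between its output and the solution of (2).

**Theorem 8.** *In either class, let $0<\sigma<1/\tau$. There are $c,T_0>0$ such that, for all $T\ge T_0$ and $N\ge1$, every method with $N$ evaluations has error at least*

$$c\min\{1,e^{\sigma T}/N\}$$

*on some problem of the class in $\mathbb R^3$. Consequently, the smallest worst-case error achievable with $N$ evaluations is*

$$e^{o(T)}\min\{1,e^{T/\tau}/N\}\qquad\text{as }T\to\infty,\text{ uniformly in }N.$$

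*Algorithm 1 attains this bound whenever $N\ge3T/\sqrt{s_0}$.*

*Proof.* In the smooth class, take $f$ from Lemma 7 and run the method on $(\phi,\psi)=(f,0)$. Let $\mathcal N$ be the set of points at which it evaluates $\phi$.

In the composite class, choose $L'$ so large that $\sigma<(\beta+\sqrt{8/L'})^{-1}$, and apply Lemma 7 with $L'$. Run the method on $(\phi,\psi)=(0,f)$, and let $\mathcal N$ be the set of proximal points returned.

In both cases, replacing $f$ by $\tilde f$ changes neither the initial data nor any answer. For proximal queries this holds because a local minimizer of a convex function is a global one. The method therefore returns the same curve for both problems, and both satisfy Assumption 1. For one of them, the error is at least half of the distance in Lemma 7(ii).

For the upper bound, note that Algorithm 1 computes $X_s$ on $[0,T]$ with at most $3T/\sqrt s$ evaluations when $T\ge1$. If $N\ge3T/\sqrt{s_0}$, Theorem 5 with $\sqrt s=3T/N$ gives error at most $CT\min\{1,e^{T/\tau}/N\}$. For smaller $N$, the constant curve $x_0$ has error at most $CT$. Since $\sigma<1/\tau$ is arbitrary, the upper and lower bounds agree up to a factor $e^{o(T)}$. □

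Let $\mathcal E(s,T)$ be the supremum of $\max_{[0,T]}\|X_s-X\|$ over the class.

**Corollary 9.** *In either class, let $0<\sigma<1/\tau$. There are $c,T_0>0$ such that, for $s\le s_0$ and $T\ge T_0$,*

$$c\min\{1,\sqrt s\,e^{\sigma T}\}\le\mathcal E(s,T)\le C\sqrt s\,e^{T/\tau}.$$

*In particular, let $T_s=\lambda\log(1/s)$ and let $s\to0$.*

*(i) If $0<\lambda<\tau/2$, then $\mathcal E(s,T_s)=s^{1/2-\lambda/\tau+o(1)}\to0$.*

*(ii) If $\lambda>\tau/2$, then $\liminf\mathcal E(s,T_s)>0$.*

*Proof.* The upper bound is Theorem 5. For the lower bound, apply Theorem 8 with $N\le3T/\sqrt s$ and with an exponent in $(\sigma,1/\tau)$, which absorbs the factor $3T$. Letting $\sigma\uparrow1/\tau$ gives (i), and choosing $\sigma=1/(2\lambda)$ gives (ii). □

**Remark 1.** For $\psi=0$, $\beta=0$, $\alpha=3$ and $\theta=2/3$, Algorithm 1 is Nesterov's method and (2) is the equation of [21]. As $s\to0$, the threshold in Corollary 9 corresponds to $\sqrt{2/(Ls)}\,\log(1/s)$ iterations. Reparametrizing the interval $[0,T]$ does not remove the discrepancy. In the hard problem, the iterates stay on the first axis by symmetry, while the trajectory leaves it.

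Finally, we show that the restriction $\beta>0$ in the composite class is necessary. The functions below are differentiable, so there is no ambiguity about the solution of (2).

**Corollary 10.** *Let $\beta=0$. There is $c>0$, depending only on $\alpha$, with the following property. For all $T>0$ and $N\ge1$, every method with $N$ evaluations has error at least $c\min\{1,T^2\}$ on some problem in $\mathbb R^3$ satisfying Assumption 1. One can take $\phi=0$, and $\psi$ with a Lipschitz gradient whose constant depends on $N$ and $T$.*

*Proof.* Apply Lemma 7 with $L=1$, $\sigma=1/4$ and a time $T'\ge T_0$ such that $e^{T'/4}\ge N$. Put $R=\min\{1,T^2\}$ and

$$\psi(x)=R^2(T'/T)^2f(x/R),$$

and define $\tilde\psi$ from $\tilde f$ in the same way. Start from $Rx_0$. The distance to the solution set is at most $R\le1$, and the initial gradient has norm at most $R/T^2\le1$.

Since $\beta=0$, the two solutions are $RX(tT'/T)$ and $R\tilde X(tT'/T)$. Their uniform distance on $[0,T]$ is at least $cR$. Choose $\mathcal N$ from the rescaled proximal points, and conclude as in Theorem 8. □

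## 7 Conclusions

IAFBSC is a convergent discretization of the inertial system with HDD, for every convex nonsmooth term. Its error has the optimal order $\sqrt s$ and the optimal growth exponent $1/\tau$. To leading order, its worst-case tracking time is $\frac\beta2\log(1/s)$ for composite problems and $\big(\frac\beta2+\sqrt{2/L}\big)\log(1/s)$ for smooth problems. Neither $\alpha$ nor $\theta$ affects these times, and in the composite case uniform approximation requires $\beta>0$.

The hard problems depend on $s$ and $T$, so an individual problem may be tracked for much longer. We have not determined the subexponential factor in Theorem 8, nor the behavior at the critical value $\lambda=\tau/2$.
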